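# Local degradation attains the best worst-case delivery guarantee in linear dendritic trafficking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuron must deliver the precursors of its ion channels across a dendritic tree quickly, without overfilling any site. We ask how much is lost when each site regulates precursor degradation on its own. We use the linear trafficking model of Aljaberi et al. (2021), started empty and with fixed local set points. The benchmark is a central planner that knows the morphology and the future. It may reduce synthesis and degrade precursors anywhere, but may not exceed the set points. We give a local rule that exceeds them by less than any chosen factor $1+\eta$. For every morphology and every synthesis signal, the rule holds, at each site and time, at least a fraction $\rho$ of the best density that the planner can reach there. The constant $\rho$ depends only on the spread of the channel turnover rates, and equals $1/e$ for a common rate. No causal controller with the same tolerance, even a centralized one, can guarantee more than $(1+\eta)\rho$. For a common rate and nondecreasing synthesis, the fraction is $1$. The adaptation law of Aljaberi et al. has the same guarantees in the limit of high local gain, up to an explicit factor that is close to $1$ when precursors are young compared with the channel lifetime.

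## 1. Introduction

Ion channels and receptors are short-lived, so a neuron replaces them continually throughout its dendrites. Their precursors, such as mRNAs, are made in the soma under feedback from the average electrical activity (O'Leary et al., 2014). They then travel long distances and are regulated again near their sites of use (Glock et al., 2017). Williams et al. (2016) found that this delivery system faces a severe, morphology-dependent tradeoff between speed and precision.

Closed-loop models of trafficking have mainly been studied for stability (Aljaberi et al., 2019, 2020). Aljaberi et al. (2021) combined the somatic controller with local, activity-dependent degradation of the precursor, and gave a stability theorem for small global gain and fast local adaptation. Their motivating question was broader: what does the division of labor between global and local feedback allow a neuron to do? They left the role of topology and of heterogeneous set points open. A stability theorem does not say how well the cell reconciles two demands:

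1. *precision*: no site should be filled beyond its set point;
2. *delivery*: subject to this, each site should receive as much as possible, as early as possible.

A site that destroys precursors to protect itself also deprives the sites behind it, whose needs it cannot see. One might expect such losses to multiply along a dendrite. We prove that they do not.

Our setting is linear transport from an empty initial state, with control of synthesis and degradation but not of transport or translation. Firstly, we bound the fraction of the optimal delivery that any causal controller can guarantee (Theorem 1). Secondly, we give a local rule that attains this bound, up to an arbitrarily small tolerance, on all morphologies and for all fixed set points. It loses nothing when channel turnover is uniform and synthesis is nondecreasing (Theorem 2). Thirdly, we transfer these guarantees, with an explicit loss, to the high-gain limit of the original adaptation law (Theorem 3). Finally, we treat set points that move more slowly than channels turn over (Theorem 4), and large global gains when the calcium target exceeds what the set points allow (Corollary 5).

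Decentralized controllers of flow networks are known to achieve optimal throughput or optimal equilibria (Como et al., 2015; Blanchini et al., 2016; Agner et al., 2023). Transient optimality for a scalar cost is known for some traffic models (Schmitt et al., 2017; Jafari and Savla, 2018) and for diffusion with a single boundary constraint (Mannattil and Mahadevan, 2026). Our guarantee is a competitive ratio in the sense of online algorithms (Borodin and El-Yaniv, 1998), and it holds at all sites and times at once.

The closest earlier result comes from probability. Among the ways of stopping a Markov process with a given final law, the barrier of Root (1969) accumulates occupation time fastest at every site (Rost, 1976; Gassiat et al., 2021). This corresponds to Theorem 2(b) for a single release of precursor and no channel turnover, and it suggested our approach. With turnover and arbitrary synthesis, Theorem 1 shows that such exact optimality is impossible. We replace the comparison principle of that theory with a comparison over all past time windows. Window inequalities are familiar from leaky-bucket regulators (Le Boudec and Thiran, 2001).

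Section 2 sets out the model and the benchmark. Section 3 contains the main results. Section 4 discusses plasticity and the interaction with the global loop. After the conclusions, Section 6 collects the proofs.

## 2. Trafficking and homeostasis

### 2.1 Precursor transport

The neuron has $n$ compartments, and compartment 1 is the soma. Precursors move from $i$ to $j$ at rate $v_{ij}\ge0$, on an arbitrary graph, and decay at a basal rate $\omega_i^0>0$. Define

$$A_{ij}=v_{ji}\quad(i\ne j),\qquad A_{ii}=-\omega_i^0-\sum_{j\ne i}v_{ij}.$$

The precursor concentrations $m$ and channel densities $g$ satisfy

$$\dot m=\big(A-\operatorname{diag}\kappa(t)\big)m+f(t),\qquad \dot g_i=s_im_i-\omega_i^g g_i,\qquad m(0)=g(0)=0. \tag{1}$$

Here $s_i>0$ is the translation rate, $\omega_i^g>0$ the channel turnover rate, $\kappa\ge0$ the regulated part of the degradation rate, and $f\ge0$ the *supply*. Inputs are measurable and locally bounded, and vector inequalities are componentwise. Synthesis in the soma corresponds to $f=Bu$ with $B=(1,0,\dots,0)^T$.

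Each compartment in a set $\mathbb I$ has a set point $\bar g_i>0$. We put $\bar g_i=\infty$ for $i\notin\mathbb I$. Set points are constant except in Theorem 4. We write

$$b=\min_i\omega_i^g,\qquad \beta=\max_i\omega_i^g,\qquad 
\rho=\begin{cases}(b/\beta)^{\beta/(\beta-b)},& b<\beta,\\ 1/e,& b=\beta.\end{cases} \tag{2}$$

### 2.2 Global feedback

As in Aljaberi et al. (2021), synthesis may be set by a leaky integrator of the calcium error,

$$\dot u=k_G\big([Ca^{2+}]_{\rm target}-\psi(c^Tg)\big)-\gamma_Gu,\qquad f=B\max(u,0). \tag{3}$$

We take $k_G,\gamma_G>0$, $c\ge0$, $u(0)\ge0$, and $\psi$ bounded, Lipschitz and nondecreasing. Our main guarantee holds for every supply. It therefore holds for the supply that (3) produces at any gain, whether the loop settles or oscillates.

### 2.3 The benchmark

A *plan* for the supply $f$ is a pair of inputs $(f^\circ,\kappa^\circ)$ with $0\le f^\circ\le f$ and $\kappa^\circ\ge0$, whose response $(m^\circ,g^\circ)$ in (1) satisfies $g^\circ\le\bar g$ at all times. The benchmark is

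$$W_i[f](t)=\sup\{g_i^\circ(t):\ (f^\circ,\kappa^\circ)\text{ is a plan for }f\}. \tag{4}$$

The planner knows all parameters and the whole future of $f$. It may degrade in any compartment, and it may use a different plan for each pair $(i,t)$.

## 3. Regulation of channel density

### 3.1 Limitation of causal controllers

A *causal controller* assigns to each supply $f$ an admitted supply between $0$ and $f$ and a degradation signal $\kappa\ge0$. Their restrictions to $[0,t]$ may depend only on the restriction of $f$ to $[0,t]$. Such a controller may know the model and observe the entire state. It has *tolerance* $\eta\ge0$ if $g\le(1+\eta)\bar g$ for every supply.

**Theorem 1.** *Let $0<b\le\beta$ and $\rho'>\rho$. There is a two-compartment neuron, with two-way transport and channel turnover rates $b$ and $\beta$, on which every causal controller of tolerance $\eta$ has*

$$g_2(T)<(1+\eta)\,\rho'\,W_2[Bu](T)$$

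*for some rectangular pulse $u$ and some time $T$.*

The loss arises because the controller cannot know when synthesis will stop. We show next that, in the worst case, neither a larger morphology nor the absence of communication adds to it.

### 3.2 Distributed degradation

Fix $\eta>0$. Let $K:(-\infty,1+\eta)\to[0,\infty)$ be convex and $C^1$, vanish exactly on $(-\infty,1]$, and tend to infinity at $1+\eta$. An example is $K(y)=(y-1)_+^2/(1+\eta-y)$.

Each regulated compartment keeps a leaky tally $q_i$ of the precursor that it has destroyed. It destroys just enough to keep the tally at or above $\bar g_iK(y_i)$, where $y_i=g_i/\bar g_i$. This is a Skorokhod reflection, given explicitly by

$$\kappa_im_i=\dot q_i+\omega_i^gq_i,\qquad 
q_i(t)=\max_{0\le\tau\le t}e^{-\omega_i^g(t-\tau)}\,\bar g_i\,K(y_i(\tau)),\qquad i\in\mathbb I. \tag{5}$$

We set $\kappa_i=0$ for $i\notin\mathbb I$. Whenever the rule is degrading, its rate is

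$$\kappa_i=s_iK'(y_i)-\frac{\omega_i^g\bar g_i}{m_i}\big(y_iK'(y_i)-K(y_i)\big).$$

The first term is ordinary activity-dependent degradation. The second spares a reserve of precursor to replace the channels that decay. The rule uses no information about transport, synthesis or other compartments.

**Theorem 2.** *For any morphology, parameters, set points and supply $f$, the system (1), (5) has a unique solution $(m,g)$ on $[0,\infty)$, and $g<(1+\eta)\bar g$. The same is true when $f$ is generated by (3). Moreover:*

*(a) For every compartment $i$ and time $t$,*

$$g_i(t)\ge\rho\,W_i[f](t).$$

*(b) If $b=\beta$, then $g_i(t)\ge W_i[\underline f](t)$ for every nondecreasing supply $\underline f\le f$. In particular, $g\ge W[f]$ when $f$ is nondecreasing.*

If no overshoot is allowed, one applies the rule with set points $\bar g/(1+\eta)$. Plans scale linearly in $f^\circ$, so this gives $g<\bar g$ and $g\ge\rho W[f]/(1+\eta)$. By Theorem 1, *the supremum of the fractions that can be guaranteed on all morphologies without overshoot is exactly $\rho$, for local rules and for centralized causal controllers alike.*

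### 3.3 The original adaptation law

Aljaberi et al. (2021) adapt the total degradation rate $\omega_i^m=\bar\omega+\kappa_i$, where $\omega_i^0=\bar\omega$ on $\mathbb I$, through

$$\epsilon\,\dot\omega_i^m=-\gamma_L\omega_i^m+k_L(g_i-\bar g_i)+\phi(\omega_i^m),\qquad i\in\mathbb I. \tag{6}$$

Again $\kappa_i=0$ outside $\mathbb I$. We take the barrier $\phi$ to be $C^1$ and nonincreasing on $(\bar\omega,\infty)$, unbounded at $\bar\omega$, and zero for large arguments.

This law keeps no reserve. We bound the resulting loss in terms of the age of the precursors. Given a plan, let $\Phi$ be the transition matrix of $A-\operatorname{diag}\kappa^\circ$. The precursors of age $a$ at time $t$ have density

$$\mu(t,a)=\Phi(t,t-a)f^\circ(t-a),$$

which is zero for $a>t$. Thus

$$g_i^\circ(t)=\int_0^\infty\Big(s_i\int_0^t e^{-\omega_i^g(t-\tau)}\mu_i(\tau,a)\,d\tau\Big)da. \tag{7}$$

When $g_i^\circ(t)>0$, let $a_i(t)$ be the mean of $a$ under the normalized integrand. It is the mean age, at translation, of the precursors that made the channels now present in compartment $i$.

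**Theorem 3.** *Fix any morphology, $\epsilon,\gamma_L>0$, $\phi$ and $\omega_i^m(0)>\bar\omega$ in (1), (6). Let the supply be $f$, or converge to $f$ locally uniformly as $k_L\to\infty$. Then $\limsup_{k_L\to\infty}g(t)\le\bar g$ for all $t$. For every plan for $f$ with $g_i^\circ(t)>0$,*

$$\liminf_{k_L\to\infty}g_i(t)\ \ge\ \rho\,\Big(1-2\sqrt{\beta a_i(t)}\Big)\,g_i^\circ(t).$$

*If $b=\beta$ and $f^\circ\le\underline f\le f$ for some nondecreasing $\underline f$, then $\rho$ can be replaced by $1$.*

The theorem requires neither a small $\epsilon$ nor a stable equilibrium. It is informative when precursors are used well within a channel lifetime.

## 4. Plasticity and competition

Learning changes the set points. The rule (5) follows such changes if $\bar g_i$ is evaluated at time $\tau$ inside the maximum. Plans must now satisfy $g^\circ(t)\le\bar g(t)$, and the planner knows all future set points.

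**Theorem 4.** *Suppose that the finite set points are $C^1$ and satisfy $|\dot{\bar g}_i|\le\alpha\bar g_i$ for some $\alpha<b$. For any morphology and supply, (1), (5) has a unique global solution, and*

$$\frac{b-\alpha}{e\,(\beta+\alpha)}\,W[f](t)\le g(t)<(1+\eta)\,\bar g(t)\qquad\text{for all }t\ge0.$$

We return to constant set points and close the global loop. In the simulations of Aljaberi et al. (2021), local action damps the oscillations caused by a large global gain, and raising the local set points brings them back. The next result identifies a regime in which a large global gain cannot disrupt the channel profile. Let

$$W^\infty(t)=\sup_{u\ge0}W[Bu](t).$$

This is the speed limit of delivery without overshoot when somatic synthesis is unlimited.

**Corollary 5.** *Consider (1), (3), (5) with $b=\beta$ and every compartment regulated. Assume that*

$$\delta_G:=[Ca^{2+}]_{\rm target}-\psi\big((1+\eta)c^T\bar g\big)>0.$$

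*(a) Let $\tilde g\le\bar g$ be an equilibrium profile of (1) for some constant $\kappa\ge0$ and constant supply $B\tilde u$. For every $k_G\ge\gamma_G\tilde u/\delta_G$,*

$$\tilde g\le\liminf_{t\to\infty}g(t)\le\limsup_{t\to\infty}g(t)\le(1+\eta)\bar g.$$

*(b) For every $t$, $\ \liminf_{k_G\to\infty}g(t)\ge W^\infty(t)$.*

*(c) Put $\bar m_i=b\bar g_i/s_i$, and suppose that $(A\bar m)_i=0$ for $i\ge2$. Consider the Markov chain that jumps from $j$ to $l$ at rate $\hat v_{jl}=v_{lj}\bar m_l/\bar m_j$, and let $\theta_i$ be its hitting time of the soma from $i$. Then*

$$W_i^\infty(t)=\bar g_i\,\mathbb P(\theta_i\le t),\qquad t>0.$$

If $\bar g$ is itself an equilibrium profile, part (a) confines any persistent oscillation of $g$ to the band of relative width $\eta$. Its condition on $k_G$ is a lower bound. The price is a calcium error of at least $\delta_G$ and the degradation of the surplus precursor.

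Part (c) gives the exact speed–precision tradeoff for profiles that need only basal degradation in the dendrites. However much is synthesized, no plan can bring the relative shortfall at site $i$ and time $t$ below $\mathbb P(\theta_i>t)$. By part (b), the two feedback loops reach this limit as $k_G\to\infty$, without knowing the morphology.

## 5. Conclusions

For linear trafficking from an empty state, we determined the fraction of the optimal delivery that causal control of synthesis and degradation can guarantee on all morphologies. A local degradation rule attains it up to an arbitrarily small tolerance. The worst case already occurs with two compartments. Under uniform turnover and nondecreasing synthesis, the rule matches every plan at every site and time.

The optimality of $\rho$ is a worst-case statement, and a centralized controller may do better on a particular neuron. We have not shown that the factors in Theorems 3 and 4 are sharp. When $\delta_G\le0$, Theorem 2 still applies but does not exclude large oscillations. The proofs use the linearity of transport, so saturated compartments remain open.

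## 6. Proofs

Signals are extended by zero to negative times, and set points by their initial values. Define

$$E_\gamma x(t)=\int_0^\infty e^{-\gamma\tau}x(t-\tau)\,d\tau,\qquad 
\langle x\rangle(\ell,t)=\int_0^\ell e^{-\beta\tau}x(t-\tau)\,d\tau .$$

Then $g_i=s_iE_{\omega_i^g}m_i$. The resolvent identity reads

$$E_\gamma=E_{\gamma'}+(\gamma'-\gamma)E_\gamma E_{\gamma'},\qquad \gamma\le\gamma'. \tag{8}$$

Let $D=\ln(\beta/b)/(\beta-b)$, with $D=1/b$ if $\beta=b$. Direct calculation gives

$$\max_{t\ge0}\ b\int_0^te^{-\beta\tau-b(t-\tau)}d\tau=e^{-\beta D}=\rho,\quad\text{attained at }t=D. \tag{9}$$

We write $\lambda_i=\kappa_im_i$ and, for $i\in\mathbb I$, $\bar m_i=(\dot{\bar g}_i+\omega_i^g\bar g_i)/s_i>0$. Solutions of (1) are nonnegative, and summing the equations gives

$$\sum_im_i(t)+\int_0^t\sum_i\lambda_i\le\int_0^t\sum_if_i. \tag{10}$$

### Theorem 1

Take $s_1=s_2=1$, $\omega_1^g=b$, $\omega_2^g=\beta$, $\mathbb I=\{1\}$, $\bar g_1=1$ and

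$$A=\begin{pmatrix}-\beta-\zeta&2\zeta\\ \beta/2&-2\beta\end{pmatrix},\qquad 0<\zeta<\beta.$$

The column sums are negative, so $A$ has the required form. Its eigenvalues are $-\beta$ and $-2\beta-\zeta$. The first has right eigenvector $(1,1/2)$ and left eigenvector $(1,2\zeta/\beta)$. Put $Z=m_1+2\zeta m_2/\beta$. If $f$ and $\kappa$ vanish after a time $\xi$, then

$$g_2(\xi+t)=\Big(\frac{Z(\xi)}{2(1+\zeta/\beta)}+o(1)\Big)\,te^{-\beta t}\qquad(t\to\infty). \tag{11}$$

If only $f$ vanishes, the right-hand side is an upper bound.

Put $x=b/\rho$ and fix $M\ge x$. Run the controller on the constant signal $u=M$. Since $g_1\le1+\eta$, the upper long-run average of $m_1$ is at most $(1+\eta)b$. The equation for $m_2$ gives $\int_0^tm_2\le\frac14\int_0^tm_1$. Hence there is $\xi\ge1$ with

$$Z(\xi)\le(1+\eta)\,b\,(1+\zeta/\beta).$$

By causality, this also holds for the pulse $u=M\mathbf 1_{[0,\xi]}$.

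For this pulse, take $\kappa^\circ=0$ and $u^\circ=M\mathbf 1_{[\xi-x/M,\xi]}$. Then $m_1^\circ\le Z^\circ=E_\beta u^\circ$. By (9), $g_1^\circ\le E_bE_\beta u^\circ\le x\rho/b=1$, so this is a plan. It has $Z^\circ(\xi)\ge xe^{-\beta x/M}$. By (11),

$$\limsup_{T\to\infty}\frac{g_2(T)}{g_2^\circ(T)}\le(1+\eta)\,\rho\,(1+\zeta/\beta)\,e^{\beta x/M}.$$

The right-hand side is below $(1+\eta)\rho'$ for small $\zeta$ and large $M$. ∎

### Theorem 2

The proof has three parts. The first two also cover the moving set points of Theorem 4.

For $i\in\mathbb I$, call a time $r$ *full for $i$* if $e^{\omega_i^gt}(g_i(t)-\bar g_i(t))$ attains its maximum over $(-\infty,r]$ at $t=r$. Compartments outside $\mathbb I$ have no full times.

If $r$ is full for $i$, then $Q(\sigma)=\int_\sigma^re^{\omega_i^g\tau}(m_i-\bar m_i)\,d\tau\ge0$ for all $\sigma\le r$. With $\gamma=\beta-\omega_i^g\ge0$, integration by parts gives

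$$\int_\sigma^re^{\beta\tau}(m_i-\bar m_i)\,d\tau=e^{\gamma\sigma}Q(\sigma)+\gamma\int_\sigma^re^{\gamma\tau}Q(\tau)\,d\tau\ \ge0. \tag{12}$$

**Part 1: the rule is well posed and degrades only at full times.**

Set $q_i=0$ outside $\mathbb I$, and put $z=m+q$. The system becomes

$$\dot z=A(z-q)+f-\operatorname{diag}(\omega_i^g)\,q,\qquad \dot g_i=s_i(z_i-q_i)-\omega_i^gg_i.$$

By (5), $q$ is a causal functional of $g$, locally Lipschitz in the supremum norm away from $y_i=1+\eta$. Picard iteration gives a unique maximal solution. It continues as long as it remains bounded and each $y_i$ stays away from $1+\eta$. Appending (3) changes nothing, because $\psi$ is bounded and Lipschitz.

Fix $i\in\mathbb I$ and drop the index. The function $C=e^{\omega^gt}\bar g$ is increasing, and $Y=CK(y)$ is $C^1$. Convexity and $K(0)=0$ give $yK'(y)\ge K(y)$. Therefore

$$\dot Y=e^{\omega^gt}sK'(y)m-\dot C\,\big(yK'(y)-K(y)\big)\le e^{\omega^gt}sK'(y)m.$$

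The running maximum of $Y$ is $e^{\omega^gt}q$. It is nondecreasing and locally Lipschitz, and its derivative is $e^{\omega^gt}\lambda$, where $\lambda=\dot q+\omega^gq$. At almost every time, either this derivative vanishes, or $Y$ equals its running maximum and the derivative is $\dot Y$. Thus $\lambda\ge0$, and $\lambda>0$ implies

$$m>0,\qquad y>1,\qquad \lambda\le sK'(y)m.$$

So $\lambda=\kappa m$ for a locally bounded $\kappa\ge0$, and the solution has the form (1). By (10), both $m$ and $q\le\int_0^t\lambda$ are bounded on bounded intervals. Since $\bar gK(y)\le q$, the solution is global and $y<1+\eta$.

Now let $\lambda(r)>0$, with $Y$ at its running maximum at $r$. For $\sigma\le r$, put $\vartheta=C(\sigma)/C(r)\le1$. If $y(\sigma)>1$, then

$$K\big(1+\vartheta(y(\sigma)-1)\big)\le\vartheta K(y(\sigma))\le K(y(r)).$$

As $K$ is strictly increasing on $[1,1+\eta)$, we obtain $\vartheta(y(\sigma)-1)\le y(r)-1$. This inequality is immediate if $y(\sigma)\le1$. Hence $r$ is full.

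**Part 2: comparison over all windows.**

Fix $d\in\{0,1\}$. For a function $X(\ell,t)$, write

$$\Delta_hX=\frac{X(\ell,t)-X(\ell-dh,\,t-h)}{h}.$$

For $d=0$ the window $(t-\ell,t]$ slides. For $d=1$ its left end stays fixed.

**Lemma 6.** *Let $m$ be locally bounded, $g_i=s_iE_{\omega_i^g}m_i$ and $H=\langle m\rangle$. Let $F:[0,\infty)^2\to\mathbb R^n$ be continuous and vanish when $\ell=0$ or $t=0$. Assume, for all $\ell,t>0$:*

- *(H) $\ \liminf_{h\downarrow0}\Delta_hH_i\ge(AH+\langle f\rangle)_i$ whenever $(t-\ell,t]$ contains no full time for $i$;*
- *(F1) $\ \limsup_{h\downarrow0}\Delta_hF\le AF+\langle f\rangle$;*
- *(F2) $\ \langle\bar m_i\rangle-F_i$ is nondecreasing in $\ell$ for each $i\in\mathbb I$.*

*Then $H\ge F$.*

*Proof.* Let $X=H-F$. Choose $\Lambda>\max_i\sum_jA_{ij}$ and $\delta,T>0$. The functions $X_i+\delta e^{\Lambda t}$ are positive when $\ell=0$ or $t=0$. Suppose that one of them vanishes in $[0,T]^2$. Choose the first time $t$ at which this happens, a corresponding index $i$, and then the smallest corresponding $\ell$. Both $t$ and $\ell$ are positive.

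Suppose that $r\in(t-\ell,t]$ is full for $i$, and put $\ell'=t-r<\ell$. Write

$$X_i=\big(H_i-\langle\bar m_i\rangle\big)+\big(\langle\bar m_i\rangle-F_i\big).$$

By (12) with $\sigma=t-\ell$, the first term is no larger at $(\ell',t)$ than at $(\ell,t)$. By (F2), neither is the second. So $X_i(\ell',t)\le X_i(\ell,t)$, which contradicts the minimality of $\ell$.

The window therefore contains no full time for $i$, and (H) applies. At $(\ell,t)$ we have $X_i=-\delta e^{\Lambda t}\le X_j$ for all $j$. The off-diagonal entries of $A$ are nonnegative, so (H) and (F1) give

$$\liminf_{h\downarrow0}\Delta_h\big(X_i+\delta e^{\Lambda t}\big)\ge(AX)_i+\delta\Lambda e^{\Lambda t}\ge\delta e^{\Lambda t}\Big(\Lambda-\sum_jA_{ij}\Big)>0.$$

But these difference quotients are negative, because $t$ is the first time of vanishing. Hence $X_i>-\delta e^{\Lambda t}$ on $[0,T]^2$ for every $i$. Let $\delta\downarrow0$ and $T\to\infty$. ∎

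**Part 3: choice of the comparison function.**

Take $d=0$. For the solution of (1), (5), the function $m$ is locally Lipschitz on $\mathbb R$, so

$$\partial_tH=\langle\dot m\rangle=AH+\langle f\rangle-\langle\lambda\rangle$$

at every $(\ell,t)$. By Part 1, $\langle\lambda_i\rangle=0$ on windows with no full time for $i$. This proves (H).

Fix a plan. For $i\in\mathbb I$, its constraint reads $E_{\omega_i^g}m_i^\circ\le\bar m_i/\omega_i^g$. By (8),

$$E_bm_i^\circ(t)\le\bar m_i/b\qquad\text{for all }t\in\mathbb R. \tag{13}$$

We use

$$F(\ell,t)=\int_0^\infty R(\ell,\tau)\,m^\circ(t-\tau)\,d\tau, \tag{14}$$

where $R\ge0$ is bounded, Lipschitz, and zero for $\ell\le0$. Since $\dot m^\circ\le Am^\circ+f^\circ$, condition (F1) holds as soon as

$$\int_0^\infty R(\ell,\tau)f^\circ(t-\tau)\,d\tau\le\langle f\rangle(\ell,t). \tag{15}$$

*Part 3.a: arbitrary supply.* Take

$$R(\ell,\tau)=e^{-\beta\tau}p(\ell-\tau),\qquad p(x)=b\int_0^{\min(x_+,D)}e^{-\beta\sigma-b(D-\sigma)}d\sigma. \tag{16}$$

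By (9), $0\le p\le\rho<1$, and $p=\rho$ on $[D,\infty)$. Also $p=0$ on $(-\infty,0]$, so (15) holds. With $J(x)=e^{-bx}\mathbf 1_{\{x\ge0\}}$, differentiation gives, almost everywhere,

$$0\le\partial_\ell R(\ell,\tau)\le b\,e^{-\beta\ell}J(\tau-\ell+D). \tag{17}$$

By (13), for $i\in\mathbb I$,

$$\partial_\ell F_i\le b\,e^{-\beta\ell}\,E_bm_i^\circ(t-\ell+D)\le e^{-\beta\ell}\bar m_i,$$

which is (F2). Apply Lemma 6 and let $\ell\to\infty$. We obtain $E_\beta m\ge\rho E_\beta m^\circ$ at all times. By (8), the same inequality holds with $E_{\omega_i^g}$ in place of $E_\beta$. Thus $g_i\ge\rho g_i^\circ$, and the supremum over plans gives (a).

*Part 3.b: nondecreasing supply.* Let $b=\beta$ and $f^\circ\le\underline f\le f$. Take

$$R(\ell,\tau)=(1-e^{-b\ell})_+\,e^{-b\tau}. \tag{18}$$

Since $E_b\underline f$ is nondecreasing,

$$(1-e^{-b\ell})E_bf^\circ(t)\le E_b\underline f(t)-e^{-b\ell}E_b\underline f(t-\ell)=\langle\underline f\rangle(\ell,t)\le\langle f\rangle(\ell,t).$$

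This is (15). By (13), $\partial_\ell F_i=be^{-b\ell}E_bm_i^\circ(t)\le e^{-b\ell}\bar m_i$, which is (F2). Lemma 6, with $\ell\to\infty$, gives $g\ge g^\circ$. ∎

### Theorem 3

We apply Lemma 6 with $d=1$ to the high-gain limit.

**Part 1: the limit satisfies (H).**

Let a superscript $k$ denote the solution with gain $k_L=k$. By (10), the $m^k$ are locally bounded, uniformly in $k$. Every sequence $k\to\infty$ therefore has a subsequence along which $m^k\to m$ weak-$*$ on bounded intervals and $g^k\to g$ locally uniformly, with $g_i=s_iE_{\omega_i^g}m_i$. It suffices to prove the bounds for each such limit. Fix $i\in\mathbb I$ and write $\omega^k$ for $\omega_i^m$.

Suppose that $g_i>\bar g_i$ on a maximal open interval. On each compact subinterval, $\epsilon\dot\omega^k\ge-\gamma_L\omega^k+k\delta$ for some $\delta>0$ and all large $k$. Hence $\omega^k\to\infty$ locally uniformly in the interval. By (10), $m_i=0$ almost everywhere there, so $g_i$ decreases. This is impossible, since $g_i=\bar g_i$ at the left endpoint. Thus $g\le\bar g$.

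On a bounded interval $[0,t]$, equation (6) gives $\dot\omega^k\le0$ whenever $\phi(\omega^k)=0$ and $\gamma_L\omega^k\ge k\sup_{[0,t]}(g_i^k-\bar g_i)_+$. This supremum tends to zero, so $\sup_{[0,t]}\omega^k=o(k)$.

Since $g\le\bar g$, every time with $g_i=\bar g_i$ is full. Let $(t-\ell,t]$ contain no full time for $i$. Put $\sigma=(t-\ell)_+$ and choose $\sigma<\sigma''<\sigma'<t$. For some $\delta>0$ and all large $k$, we have $g_i^k\le\bar g_i-\delta$ on $[\sigma'',t]$. Fix $\zeta>0$. On that interval, for large $k$,

$$\omega^k\ge\bar\omega+\zeta\quad\Longrightarrow\quad\epsilon\dot\omega^k\le-k\delta+\phi(\bar\omega+\zeta)\le-k\delta/2.$$

As $\omega^k=o(k)$, it enters $(\bar\omega,\bar\omega+\zeta]$ within time $o(1)$ and stays there until $t$. Therefore $\lambda_i^k\to0$ uniformly on $[\sigma',t]$. This is trivially true for $i\notin\mathbb I$.

Let $X^k(\tau)=\langle m^k\rangle(\tau-\sigma',\tau)$. For $\tau\in[\sigma',t]$,

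$$\dot X_i^k=e^{-\beta(\tau-\sigma')}m_i^k(\sigma')+\langle\dot m_i^k\rangle(\tau-\sigma',\tau)\ge(AX^k)_i+\langle f_i\rangle(\tau-\sigma',\tau)-o(1).$$

Integrate over $[t-h,t]$ with $h<t-\sigma'$. Let $k\to\infty$ and then $\sigma'\downarrow\sigma$. Dividing by $h$ and using the continuity of $H$ and $\langle f\rangle$ gives (H).

**Part 2: comparison with the young precursors of a plan.**

Fix $a_0>0$. Let $R$ be the kernel (16), or the kernel (18) in the case of nondecreasing supply. Define

$$\nu(\ell,t,a)=\int_0^\infty R(\ell-a,\tau)\,\mu(t-\tau,a)\,d\tau,\qquad F(\ell,t)=e^{-\beta a_0}\int_0^{a_0}\nu(\ell,t,a)\,da.$$

The function $F$ is continuous and vanishes when $\ell=0$ or $t=0$.

Since $\kappa^\circ\ge0$, we have $0\le\Phi(t,t-h)\le e^{Ah}$ entrywise. Hence

$$\nu(\ell,t,a)\le e^{Ah}\,\nu(\ell-h,t-h,a-h),\qquad0\le h\le a.$$

Also $\nu(\ell,t,0)\le\langle f\rangle(\ell,t)$, by (15). Split the integral defining $F$ at $a=h$. Use the displayed inequality with step $h$ for $a\ge h$, and with step $a$ for $a<h$. This gives

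$$F(\ell,t)\le e^{Ah}F(\ell-h,t-h)+\int_0^he^{Aa}\langle f\rangle(\ell-a,t-a)\,da,$$

and (F1) follows.

For the kernel (16) and $0\le a\le a_0$, inequality (17) and $b\le\beta$ give

$$e^{-\beta a_0}\,\partial_\ell R(\ell-a,\tau)\le b\,e^{-\beta\ell}J(\tau-\ell+D+a_0).$$

For the kernel (18), the left-hand side is at most $be^{-b\ell}J(\tau)$. Neither bound depends on $a$. Since $\hat m:=\int_0^{a_0}\mu(\cdot,a)\,da\le m^\circ$, inequality (13) gives (F2).

Lemma 6, with $\ell\to\infty$, yields $E_\beta m\ge\rho e^{-\beta a_0}E_\beta\hat m$. By (8), and by Markov's inequality in (7),

$$g_i(t)\ge\rho\,e^{-\beta a_0}s_iE_{\omega_i^g}\hat m_i(t)\ge\rho\,e^{-\beta a_0}\Big(1-\frac{a_i(t)}{a_0}\Big)_+g_i^\circ(t).$$

For the kernel (18), $\rho$ is replaced by $1$. Choose $a_0=\sqrt{a_i(t)/\beta}$ and use $e^{-x}(1-x)_+\ge1-2x$ for $x\ge0$. ∎

### Theorem 4

Well-posedness, the upper bound and (H) were established in the proof of Theorem 2. Put $D'=1/(\beta+\alpha)$, and use (14) with

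$$R(\ell,\tau)=\frac{b-\alpha}{e}\,e^{-\beta\tau}\min\big((\ell-\tau)_+,D'\big).$$

Since $(b-\alpha)D'/e\le1$, condition (15) holds. For $i\in\mathbb I$, a plan satisfies $E_\beta m_i^\circ\le E_{\omega_i^g}m_i^\circ\le\bar g_i/s_i$. Therefore

$$\partial_\ell F_i\le\frac{b-\alpha}{e}\,e^{-\beta(\ell-D')}\,\frac{\bar g_i(t-\ell+D')}{s_i}\le(b-\alpha)\,e^{-\beta\ell}\,\frac{\bar g_i(t-\ell)}{s_i}\le e^{-\beta\ell}\,\bar m_i(t-\ell).$$

The second step uses $\dot{\bar g}_i\le\alpha\bar g_i$, and the third uses $\dot{\bar g}_i\ge-\alpha\bar g_i$. This is (F2). Lemma 6 and (8) give $g\ge(b-\alpha)D'g^\circ/e$. ∎

### Corollary 5

Since $g<(1+\eta)\bar g$, the error in (3) is at least $\delta_G$. Hence

$$u(t)\ge\underline u(t):=\frac{k_G\delta_G}{\gamma_G}\big(1-e^{-\gamma_Gt}\big).$$

The signal $\underline u$ is nondecreasing, so $g\ge W[B\underline u]$ by Theorem 2(b).

*(a)* Use the constant $\kappa$ that sustains $\tilde g$, with $u^\circ=\min(\underline u,\tilde u)$. By positivity, $g^\circ\le\tilde g$, so this is a plan for $B\underline u$. The matrix $A-\operatorname{diag}\kappa$ has nonnegative off-diagonal entries and negative column sums, so it is Hurwitz. Since $u^\circ\to\tilde u$, we get $g^\circ\to\tilde g$.

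*(b)* Take any plan with somatic synthesis, switch its synthesis off after time $t$, and delay it by $\delta>0$. For large $k_G$, the result is a plan for $B\underline u$. Hence $\liminf_{k_G\to\infty}g(t)\ge g^\circ(t-\delta)$. Let $\delta\downarrow0$ and take the supremum over plans.

*(c)* For a plan with somatic synthesis, put $y_i=g_i^\circ/\bar g_i=bE_bm_i^\circ/\bar m_i$. Apply $E_b$ to (1) and use $(A\bar m)_i=0$. For $i\ge2$,

$$\dot y_i\le\sum_{j\ne i}\hat v_{ij}(y_j-y_i),\qquad y_i(0)=0,$$

with equality if $\kappa_i^\circ=0$. Comparison with the backward equation of the chain gives

$$y_i(t)\le\mathbb E\big[y_1(t-\theta_i)\mathbf 1_{\{\theta_i\le t\}}\big]\le\mathbb P(\theta_i\le t). \tag{19}$$

Conversely, set $\kappa_i^\circ=0$ for $i\ge2$ and prescribe $y_1=1-(1+Nt)e^{-Nt}$. This determines $m_1^\circ=\bar m_1(\dot y_1+by_1)/b$, and hence the other components. The function $m_1^\circ$ vanishes at $0$, has positive derivative there, and is positive for $t>0$. The residual $\dot m_1^\circ-(Am^\circ)_1$ is thus continuous and positive near $0$. Take its positive part as $u^\circ$ and its negative part as $\kappa_1^\circ m_1^\circ$. These inputs are locally bounded, and the first inequality in (19) is an equality. Since $y\le1$, they form a plan. As $N\to\infty$,

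$$y_i(t)\to\mathbb P(\theta_i<t)=\mathbb P(\theta_i\le t),\qquad t>0.\qquad∎$$
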